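# A Short Proof of Local Identifiability for Dictionary Learning with Mixed Signals

Claude

*Autonomous unpublished manuscript*

A dictionary is often trained on signals pooled from several similar sources. Ye, Wang, Xu, and Qian showed that, when two sources have close reference dictionaries, the expected $l_1$-penalized loss has a local minimum near both. Their proof rests on the single-source identifiability analysis of Gribonval, Jenatton, and Bach and on a separate Lipschitz estimate. We give a short proof that needs neither result. Projecting each reference atom onto the corresponding candidate atom shows directly that the excess loss of a source is approximately a squared distance. A comparison with the midpoint of the two references then finishes the argument. The original constants are kept, and the most restrictive condition on the distance between the references is removed.

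## 1. Introduction

Sparse coding represents a signal by a few atoms of a dictionary, and in applications such as denoising the dictionary is usually learned from data [1, 2]. The training loss is not convex, so it is natural to ask whether it has a local minimum near the dictionary that generated the signals.

For a single source, this question is well studied. Gribonval and Schnass [3], Geng et al. [4], and Wu and Yu [5] considered noiseless $l_1$ criteria, and Schnass [6] considered the K-SVD criterion. Gribonval et al. [7] treated the Lasso loss with noise and overcomplete dictionaries. Shakeri et al. [8] carried their strategy over to Kronecker-structured dictionaries.

For mixed sources, Ye et al. [9, Theorem 4] proved that a single local minimum lies near two close reference dictionaries, and they used this fact to motivate dictionary customization. Their proof, the only one we know, imports two estimates. The first is a lower bound on the growth of the loss, which is the main content of [7, Theorem 1]. It is obtained there from a fixed-sign surrogate loss and a series of lemmas on projectors, pseudoinverses, and inverse Gram matrices. The second is a Lipschitz bound from [10], which controls the loss of one source at the other source's dictionary.

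In this paper, we replace both by one elementary estimate, with the following features.

(i) We project the reference atoms onto the candidate atoms before solving the Lasso. The leading quadratic term then appears explicitly. The remainder is controlled by three matrices with zero diagonal, and one sampling identity bounds all three.

(ii) The estimate is two-sided, so no Lipschitz bound is needed. The hypothesis that this bound imposes in [9] disappears with it.

(iii) Apart from basic matrix inequalities and compactness, we use only the subgradient condition for minimizing a convex function.

The closest earlier work is [7]. From it we take the plan of recovering the signs and then averaging, the stability of coherence under perturbation, the splitting of atoms into parallel and orthogonal parts, and the gain from sampling off-diagonal entries. Lemma 5 is the classical optimality argument of Fuchs [11] and Tropp [12]. All of these ingredients are proved below in the form we need.

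## 2. Notations

Let $\mathscr D$ be the set of $m\times p$ matrices whose columns have unit $l_2$-norm, and let $\mathscr B(A,r)=\{D\in\mathscr D:\|D-A\|_F\le r\}$. The spectral norm is $\|\cdot\|_{2,2}$. We write $d_j$ for the $j$th column of $D$ and $D_J$ for the submatrix with columns in $J$. The cumulative coherence is

$$\mu_s(D)=\max_{|J|\le s}\ \max_{k\notin J}\|D_J^Td_k\|_1 .$$

For $D\in\mathscr D$ and $|J|\le s$, each row of $D_J^TD_J-I$ has $l_1$-norm at most $\mu_s(D)$. Hence

$$(1-\mu_s(D))I\preceq D_J^TD_J\preceq(1+\mu_s(D))I. \tag{1}$$

## 3. Local Identifiability with Mixed Signals

For $i=1,2$, the source $S_i$ has a reference dictionary $D^i\in\mathscr D$ and produces signals $x=D^i_J\alpha_J+\varepsilon$. The support $J$ is uniform among the $s$-element subsets of $\{1,\dots,p\}$. Put $\xi=\operatorname{sign}(\alpha_J)$.

**Assumption 1** (bounded signal model). There are constants $\mathbb E\alpha^2$, $\mathbb E|\alpha|$, $\mathbb E\varepsilon^2$, $\underline\alpha>0$, $M_\alpha$, and $M_\varepsilon$, common to the sources, such that

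$$\begin{gathered}
\mathbb E\{\alpha_J\alpha_J^T\mid J\}=\mathbb E\alpha^2\cdot I,\qquad
\mathbb E\{\alpha_J\xi^T\mid J\}=\mathbb E|\alpha|\cdot I,\qquad
\mathbb E\{\xi\xi^T\mid J\}=I,\\
\mathbb E\{\varepsilon\varepsilon^T\mid J\}=\mathbb E\varepsilon^2\cdot I,\qquad
\mathbb E\{\varepsilon\alpha_J^T\mid J\}=\mathbb E\{\varepsilon\xi^T\mid J\}=0,
\end{gathered}$$

and, almost surely, $\min_{j\in J}|\alpha_j|\ge\underline\alpha$, $\|\alpha_J\|_2\le M_\alpha$, and $\|\varepsilon\|_2\le M_\varepsilon$.

The loss of a signal and the expected loss of a source are

$$\ell_x(D)=\min_{z\in\mathbb R^p}\tfrac12\|x-Dz\|_2^2+\lambda\|z\|_1,\qquad f_i(D)=\mathbb E_{x\sim S_i}\,\ell_x(D).$$

Let $F_Y$ be the average loss on a training set $Y$ with equally many signals from each source, so that $\mathbb EF_Y=(f_1+f_2)/2$. Following [7, 9], set $\kappa_\alpha=\mathbb E|\alpha|/\sqrt{\mathbb E\alpha^2}$, $\overline\lambda=\lambda/\mathbb E|\alpha|$, and

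$$\begin{aligned}
C_{\min}&=\max_i\ 24\kappa_\alpha^2\,\frac sp\,\big(\|D^i\|_{2,2}+1\big)\,\big\|[D^i]^TD^i-I\big\|_F,\\
C_{\max}&=\min_i\ \frac27\cdot\frac{\mathbb E|\alpha|}{M_\alpha}\,\big(1-2\mu_s(D^i)\big).
\end{aligned}$$

We abbreviate $\rho=C_{\min}\overline\lambda$.

**Theorem 2.** *Suppose that Assumption 1 holds, that $\|D^1-D^2\|_F\le\zeta$, and that*

$$\mu_s(D^i)\le\frac14,\qquad s\le\frac{p}{16(\|D^i\|_{2,2}+1)^2},\qquad 0<\lambda\le\frac{\underline\alpha}4 \tag{2}$$

*for $i=1,2$. Let $r$ satisfy*

$$\rho+\zeta<r<C_{\max}\overline\lambda,\qquad \frac{M_\varepsilon}{M_\alpha}<\frac72\big(C_{\max}\overline\lambda-r\big). \tag{3}$$

*Then $\mathbb EF_Y$ has a local minimum $\widehat D$ on $\mathscr D$ with*

$$\|\widehat D-D^i\|_F\le\rho+\zeta<r\qquad(i=1,2).$$

This statement contains [9, Theorem 4]. We note three differences in its formulation.

(i) In [9], the radius must also satisfy
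$$1+t<\frac{\sqrt{1-\underline\delta}}{8\pi\sqrt s\,\|D^2\|_{2,2}^2}\Big(\frac r\zeta-1\Big)(r-\zeta-\rho),$$
where $t$ is a noise-to-signal ratio, $\underline\delta$ is a restricted isometry constant, and $\pi$ depends on $D^1-D^2$. This forces $r$ to be at least of order $\sqrt\zeta$. Theorem 2 does not need this condition, and its bound is linear in $\zeta$.

(ii) The radius is introduced existentially in [9], but the inequalities on it are hypotheses, and the discussion there treats them as such. For example, no radius satisfies them if $M_\varepsilon\ge\lambda$. We obtain the conclusion for every radius satisfying (3). Such a radius exists exactly when $\zeta+2M_\varepsilon/(7M_\alpha)<(C_{\max}-C_{\min})\overline\lambda$.

(iii) The uniform law of $J$ is implicit in [9]. It belongs to the model of [7], whose estimate is applied there.

*Remark 3.* Taking $S_1=S_2$ and $\zeta=0$ gives a short proof of the single-source local minimum in [7, Theorem 1] as well.

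*Remark 4.* The argument also covers any number of sources mixed in any proportions; see Corollary 7.

## 4. The Loss near a Reference Dictionary

We first evaluate the loss of one signal and then average over a source.

**Lemma 5.** *Let $D\in\mathscr D$, $\mu=\mu_s(D)<1/2$, and $|J|=s$. Suppose that $x=D_J\beta+e$, where $\min_j|\beta_j|>2\lambda$ and $\|e\|_2\le\lambda(1-2\mu)$. With $G=D_J^TD_J$ and $v=D_J^Te-\lambda\operatorname{sign}(\beta)$, we have*

$$\ell_x(D)=\lambda\|\beta\|_1+\tfrac12\|e\|_2^2-\tfrac12v^TG^{-1}v. \tag{4}$$

*Proof.* Let $h=G^{-1}v$. From $h=v-(G-I)h$ we get $\|h\|_\infty\le2\lambda(1-\mu)+\mu\|h\|_\infty$, so $\|h\|_\infty\le2\lambda$. Thus $\beta+h$ has the same signs as $\beta$. Its residual $u=e-D_Jh$ satisfies

$$D_J^Tu=\lambda\operatorname{sign}(\beta),\qquad |d_k^Tu|\le\|e\|_2+2\lambda\mu\le\lambda\quad(k\notin J).$$

These are the subgradient conditions for $\beta+h$, extended by zero, to be a minimizer. Its objective value is $\lambda\|\beta\|_1+\frac12\|e\|_2^2-v^Th+\frac12h^TGh$, which equals (4). □

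Put $q=s/p$ and normalize the excess loss of $S_i$ as

$$\phi_i(D)=\frac{2\,\big(f_i(D)-f_i(D^i)\big)}{q\,\mathbb E\alpha^2}.$$

**Proposition 6.** *Under the hypotheses of Theorem 2, $\phi_i$ is continuous on $\mathscr B(D^i,r)$. For $D$ in this ball and $\eta=\|D-D^i\|_F$,*

$$0.52\,\eta^2-0.2\,\rho\eta\ \le\ \phi_i(D)\ \le\ \eta^2+0.2\,\rho\eta. \tag{5}$$

*Proof.* Write $A=D^i$, $\Delta=D-A$, $\mu_0=\mu_s(A)$, and $\mu=\mu_s(D)$. Since $M_\alpha\ge\underline\alpha\sqrt s\ge4\lambda\sqrt s$, condition (3) gives

$$M_\varepsilon+\tfrac72M_\alpha r<\lambda(1-2\mu_0),\qquad \sqrt s\,r<\frac{1-2\mu_0}{14}. \tag{6}$$

*Step 1: projecting the atoms.* Write $a_j=c_jd_j+w_j$ with $w_j\perp d_j$, and let $W=[w_1,\dots,w_p]$. Then $c_j=1-\frac12\|\Delta_j\|_2^2$ and $\|w_j\|_2^2=\|\Delta_j\|_2^2-\frac14\|\Delta_j\|_2^4$. As $\eta<1/14$, it follows that

$$c_j>\tfrac12,\qquad \big(1-\tfrac1{784}\big)\eta^2\le\|W\|_F^2\le\eta^2. \tag{7}$$

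A signal of $S_i$ now reads

$$x=D_J\beta+e,\qquad \beta_j=c_j\alpha_j,\qquad e=W_J\alpha_J+\varepsilon .$$

We check that Lemma 5 applies almost surely. By (2) and (7), $|\beta_j|>2\lambda$ and $\operatorname{sign}(\beta)=\xi$. For any $|J|\le s$ and $k\notin J$, the vector

$$D_J^Td_k-A_J^Ta_k=\Delta_J^Td_k+A_J^T\Delta_k$$

has $l_2$-norm at most $(1+\sqrt{5/4})\,r\le\frac73r$, by (1). Hence (6) yields

$$\mu\le\mu_0+\tfrac73\sqrt s\,r\le\tfrac16+\tfrac23\mu_0\le\tfrac13 \tag{8}$$

and

$$\|e\|_2\le M_\varepsilon+M_\alpha r<\lambda\big(1-2\mu_0-10\sqrt s\,r\big)\le\lambda(1-2\mu).$$

*Step 2: averaging.* Let $G=D_J^TD_J$, $G_0=A_J^TA_J$, $H=G^{-1}$, $H_0=G_0^{-1}$, and $K=D_J^TW_J$. The vector in Lemma 5 is $v=K\alpha_J-\lambda\xi+D_J^T\varepsilon$. By Assumption 1,

$$\begin{aligned}
\mathbb E\{\|\beta\|_1\mid J\}&=\mathbb E|\alpha|\,\big(s-\tfrac12\|\Delta_J\|_F^2\big),\\
\mathbb E\{\|e\|_2^2\mid J\}&=\mathbb E\alpha^2\,\|W_J\|_F^2+m\,\mathbb E\varepsilon^2,\\
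\mathbb E\{v^THv\mid J\}&=\mathbb E\alpha^2\operatorname{tr}(K^THK)-2\lambda\,\mathbb E|\alpha|\operatorname{tr}(HK)+\lambda^2\operatorname{tr}H+s\,\mathbb E\varepsilon^2 .
\end{aligned}$$

Insert these in (4) and subtract the case $D=A$, in which $\Delta$, $W$, and $K$ vanish. The noise terms cancel. Each index lies in $J$ with probability $q$, so with $\tau=\kappa_\alpha^2\overline\lambda$ we obtain

$$\phi_i(D)=\|W\|_F^2-\tau\eta^2+\frac{\tau R-Q}{q}, \tag{9}$$

where

$$Q=\mathbb E\operatorname{tr}(K^THK),\qquad R=2\,\mathbb E\operatorname{tr}(HK)+\overline\lambda\,\mathbb E\operatorname{tr}(H_0-H).$$

These expectations are finite averages over $J$, so $\phi_i$ is continuous on the ball. Also $0<\tau\le\overline\lambda\le1/4$, because $\kappa_\alpha\le1$ and $\mathbb E|\alpha|\ge\underline\alpha$.

*Step 3: bounding the remainder.* For a matrix $Z$ depending on $J$, define the norm $N(Z)=(\mathbb E\|Z\|_F^2)^{1/2}$. If a $p\times p$ matrix $M$ has zero diagonal, its principal submatrix $M_{JJ}$ satisfies

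$$N(M_{JJ})^2=\frac{s(s-1)}{p(p-1)}\|M\|_F^2\le q^2\|M\|_F^2 .$$

The matrices $D^TW$, $D^TD-A^TA=D^T\Delta+\Delta^TA$, and $A^TA-I$ all have zero diagonal. Put $b=q(\|A\|_{2,2}+1)\eta$ and $g=q\|A^TA-I\|_F$. Since $\|D\|_{2,2}\le\|A\|_{2,2}+1$, we get

$$N(K)\le b,\qquad N(G-G_0)\le2b,\qquad N(G_0-I)\le g .$$

By (1) and (8), $\|H\|_{2,2}\le\frac32$ and $\|H_0\|_{2,2}\le\frac43$. In particular, $0\le Q\le\frac32b^2$. The identities $H-I=H(I-G)$ and $H_0H-I=H_0(I-G_0)H+(H-I)$ give

$$N(H-I)\le\tfrac32g+3b,\qquad N(H_0H-I)\le\tfrac72g+3b .$$

Now $H_0-H=H(G-G_0)H_0$, and both $K$ and $G-G_0$ have trace zero. Therefore

$$R=2\,\mathbb E\operatorname{tr}\big((H-I)K\big)+\overline\lambda\,\mathbb E\operatorname{tr}\big((H_0H-I)(G-G_0)\big),$$

and the Cauchy–Schwarz inequality gives

$$|R|\le2b\big(\tfrac32g+3b\big)+\tfrac12b\big(\tfrac72g+3b\big)=\tfrac{19}4gb+\tfrac{15}2b^2 .$$

Condition (2) gives $b^2\le q\eta^2/16$, and the definition of $C_{\min}$ gives $\tau gb\le q\rho\eta/24$. Thus

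$$0\le\frac Qq\le\frac3{32}\eta^2,\qquad \frac{\tau|R|}q\le0.2\,\rho\eta+\frac\tau2\eta^2 .$$

Substituting these bounds and (7) in (9) proves (5): the coefficient of $\eta^2$ is at most $1$ in the upper bound and at least $1-\frac1{784}-\frac3{32}-\frac38>0.52$ in the lower bound. □

## 5. The Local Minimum of the Mixed Loss

*Proof of Theorem 2.* Let $\overline D\in\mathscr D$ have columns $\overline d_j=(d_j^1+d_j^2)/(2\gamma_j)$, where $\gamma_j=\frac12\|d_j^1+d_j^2\|_2$. Since $\zeta<r<1/14$, we have $\gamma_j\ge\gamma_j^2=1-\frac14\|d_j^1-d_j^2\|_2^2>0.99$. Hence

$$\|\overline d_j-d_j^i\|_2^2=2(1-\gamma_j)=\frac{\|d_j^1-d_j^2\|_2^2}{2(1+\gamma_j)},\qquad\text{so}\qquad \|\overline D-D^i\|_F^2\le0.26\,\zeta^2 .$$

Thus $\overline D$ lies in the compact set $\mathscr U=\mathscr B(D^1,r)\cap\mathscr B(D^2,r)$. Let $\widehat D$ minimize $\phi_1+\phi_2$, or equivalently $\mathbb EF_Y$, on $\mathscr U$. The upper bound in (5), applied at $\overline D$, gives

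$$\phi_1(\widehat D)+\phi_2(\widehat D)\le0.52\,\zeta^2+0.21\,\rho\zeta. \tag{10}$$

Write $\eta_i=\|\widehat D-D^i\|_F$ and suppose that $\eta_1>\rho+\zeta$. Then $\eta_2>\rho$, and the lower bound in (5) gives

$$\phi_2(\widehat D)\ge0,\qquad \phi_1(\widehat D)\ge\eta_1(0.52\,\eta_1-0.2\,\rho)>\zeta(0.52\,\zeta+0.32\,\rho).$$

This contradicts (10). By symmetry, both distances are at most $\rho+\zeta<r$. Hence $\mathscr U$ contains a neighborhood of $\widehat D$ in $\mathscr D$, and $\widehat D$ is a local minimum. □

The extension to more sources suggested in [9, Remark 6] follows in the same way.

**Corollary 7.** *Consider finitely many sources that satisfy Assumption 1 and (2), with $\|D^i-D^k\|_F\le\zeta$ for all $i,k$. Define $C_{\min}$ and $C_{\max}$ over all the sources, and let $r>\rho+\frac52\zeta$ satisfy (3). Then every convex combination of the $f_i$ has a local minimum on $\mathscr D$ within distance $\rho+\frac52\zeta$ of every $D^i$.*

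*Proof.* Let $\widehat D$ minimize the combination on the compact set $\bigcap_i\mathscr B(D^i,r)$, which contains $D^1$. If its distance to some reference exceeded $\rho+\frac52\zeta$, its distance to every reference would exceed $\rho+\frac32\zeta$. Then (5) would give, for every $i$,

$$\phi_i(\widehat D)>\tfrac32\zeta\,(0.78\,\zeta+0.32\,\rho)\ge\zeta^2+0.2\,\rho\zeta\ge\phi_i(D^1),$$

contradicting minimality. So all the distances are at most $\rho+\frac52\zeta<r$, and $\widehat D$ is a local minimum. □

## 6. Conclusion

We bounded the expected sparse coding loss near a reference dictionary above and below by quadratics in the Frobenius distance. This one estimate proves the mixed-signal theorem of [9] directly from the signal model, with one hypothesis fewer. It places the local minimum within $C_{\min}\overline\lambda+\zeta$ of both references.
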